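# Sharp Buffer Bounds for Optimally Controlled Flow Shop Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gokbayrak and Selvi proved that no job waits between stages when the service times of a deterministic flow shop are chosen optimally. Their theorem requires identical jobs, one machine per stage, and smooth convex costs. We determine what replaces it when either of the first two restrictions is dropped. Jobs keep their arrival order, service costs are convex and nonincreasing, and the completion-time cost is any nondecreasing function.

For identical jobs and consecutive stages with $p$ and $q$ identical parallel machines, a buffer of $\max(p,q)-\gcd(p,q)$ places is as good as an unlimited one. This number cannot be lowered for any $p$ and $q$. If the service costs are strictly convex, every optimal sample path respects the bound.

For nonidentical jobs, one machine per stage, and nonnegative strictly convex service costs with finite slopes, we bound the contents of each buffer in terms of the costs at the two adjacent stages. For two stages, the bound is the exact worst case over arrival times and completion-time costs. In this setting, a cyclic mix of $R$ products needs at most $R-1$ places. If the jobs differ only in size, log-concavity of the sizes guarantees no waiting, and for two stages it is necessary for that guarantee.

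**Index Terms**—Buffer capacity, controllable processing times, flow shop, no-wait property, optimal control, parallel machines.

## I. INTRODUCTION

Suppose that $N$ jobs, arriving at known times $0\le a_1\le\dots\le a_N$, pass through $M\ge2$ stages in series, and that stage $j$ has $c_j$ identical machines. If the jobs keep their order, the time $x_{i,j}$ at which job $i$ leaves stage $j$ obeys

$$x_{i,j}=\max(x_{i,j-1},\,x_{i-c_j,j})+s_{i,j},\tag{1}$$

with $x_{i,0}=a_i$ and $x_{i,j}=-\infty$ for $i\le0$. The service time $s_{i,j}$ is set by the input applied to a physical process. As in [1], optimizing that input for a given duration leaves a service cost $\theta_{i,j}(s_{i,j})$. The remaining problem is to balance these costs against a cost on the completion times $x_{i,M}$. Our question is how many jobs an optimal solution can hold between two stages.

For service times that cannot be controlled, such questions have a long history. Avi-Itzhak [2] showed that buffer sizes do not affect the time spent in the system if service times are constant at each station and all stations have equally many servers. Avi-Itzhak and Levy [3] studied the buffer sizes that prevent blocking when a customer's service times are correlated across stations. Among scheduling studies with controllable times, Karabati and Kouvelis [4] treated a cyclically repeated product set with linear costs. Shabtay, Kaspi, and Steiner [5] treated two machines with convex resource consumption, imposing the absence of waiting as a constraint.

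In the hybrid control literature, Cassandras, Pepyne, and Wardi [6] analyzed a single stage. Gokbayrak and Selvi found that the absence of waiting follows from optimality, first for two stages [7] and then for any number [1, Theorem 2]. The latter theorem assumes $c_j=1$, lower bounds $s_{i,j}\ge S_j$, and job-independent service costs that are continuously differentiable, decreasing, and strictly convex. Its completion-time cost is a sum of continuously differentiable, increasing, convex terms.

The same authors later admitted deadlines and uncontrollable machines in the serial line, and showed that no waiting occurs after the first controllable machine [8]. Mao and Cassandras [9] allowed job-dependent costs with deadlines and derived optimality properties that lead to a method based on virtual deadlines. Vaze and Nair [10] gave a competitive online rule that creates no intermediate waiting for equal jobs on identical servers. We know of no earlier sharp bound on the buffer contents of optimally controlled lines with unequal numbers of machines or with nonidentical jobs.

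This paper strengthens the no-wait theorem of [1] in two directions.

1. For identical jobs, at most
$$K_j=\max(c_j,c_{j+1})-\gcd(c_j,c_{j+1})\tag{2}$$
jobs need ever wait between stages $j$ and $j+1$ (Theorem 1). The bound is attained for every pair of machine numbers (Theorem 2). Theorem 1 is stronger than the result of [1] even when all $c_j=1$: any sample path can be replaced by a single no-wait path that is at least as good for all convex nonincreasing service costs and all nondecreasing completion-time costs at once.
2. For nonidentical jobs on single machines, with strictly convex costs satisfying Assumption 3 below, we give a bound $\kappa_j$ that depends only on the costs at stages $j$ and $j+1$ (Theorem 3). When $M=2$, it is exact for every such array of costs (Theorem 4). This yields a necessary and sufficient condition for the no-wait property of two-stage systems.

Several tools are borrowed. The relaxation of (1) to inequalities and the single-machine case of our balance conditions come from [1, Theorem 1 and Lemma 2]. Sorting and equalizing transfers are standard in majorization theory [11] and in speed scaling [12]. Greatest common divisors also occur in buffer formulas for synchronous dataflow graphs [13], where production and consumption quantities are fixed.

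Section II sets up the problem, and Section III proves the bounds and their sharpness. Section IV solves two examples exactly, and Section V lists what remains open.

## II. PROBLEM FORMULATION

Let $b_{i,j}$ be the time at which job $i$ starts at stage $j$, and let $s_{i,j}=x_{i,j}-b_{i,j}$. A *sample path* is an array $X=(b,x)$ in which $b_{i,j}$ and $x_{i,j}$ are nondecreasing in $i$ and

$$x_{i,j}\ge b_{i,j}\ge\max(x_{i,j-1},\,x_{i-c_j,j}).\tag{3}$$

Thus job $i$ follows job $i-c_j$ on the same machine. If $c_j=1$, monotonicity in $i$ follows from (3). The problem is

$$P:\quad\min_X\Big\{J(X)=\sum_{i=1}^N\sum_{j=1}^M\theta_{i,j}(s_{i,j})+\Phi(x_{1,M},\dots,x_{N,M})\Big\}.$$

A sample path is *optimal* if it minimizes $J$ and has finite cost.

A *cost function* is a lower semicontinuous, convex, nonincreasing function $h:[0,\infty)\to\mathbb R\cup\{+\infty\}$ that is finite somewhere. It is *strict* if it is strictly convex where finite, in which case it is also strictly decreasing there.

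*Assumption 1:* Every $\theta_{i,j}$ is a cost function.

*Assumption 2:* The function $\Phi:[0,\infty)^N\to\mathbb R\cup\{+\infty\}$ is nondecreasing in each argument.

These assumptions hold throughout. Infinite values express lower bounds on service times and hard deadlines. The function $\Phi$ need not be separable, convex, or continuous. The jobs are *identical* if $\theta_{i,j}=\theta_j$ for all $i$.

Lowering each $b_{i,j}$ to the maximum in (3) gives a sample path that obeys (1) and costs no more. Hence a path that is optimal among those obeying (1) is optimal for $P$. In particular, the problem of [1] is covered.

When one buffer $j<M$ is under discussion, we abbreviate

$$E_i=x_{i,j},\quad B_i=b_{i,j+1},\quad s_i=s_{i,j},\quad t_i=s_{i,j+1},\quad p=c_j,\quad q=c_{j+1}.$$

Job $i$ occupies the buffer during $[E_i,B_i)$, and it *waits* if $E_i<B_i$. Both sequences are nondecreasing, so the jobs present at any instant have consecutive indices. The peak content of the buffer is therefore

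$$Q_j=\max\{v-u+1:\ u\le v,\ E_v<B_u\},\tag{4}$$

with $Q_j=0$ if no job waits. For each $K$, the condition $Q_j\le K$ defines a closed set of sample paths.

This condition also describes a buffer with $K$ places. If a finished job is blocked on its machine, the blocked time can be counted as service without raising the cost.

### A. Equivalent Ordered Schedules

Our perturbations may disturb the order of the jobs, so we need a way to restore it. A *schedule* consists of times $x_{i,j}\ge b_{i,j}\ge x_{i,j-1}$ and an assignment of the operations of each stage to its machines, each machine performing its operations one after another. Overtaking is allowed. Every sample path is a schedule.

*Lemma 1:* Given a schedule, sort the start times and the departure times of each stage separately. The result $(b',x')$ is a sample path, and for every stage $j$ and every cost function $h$,

$$\sum_i h(s'_{i,j})\le\sum_i h(s_{i,j}).\tag{5}$$

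*Proof:* Sorting preserves componentwise inequalities between vectors, so $x'_{i,j}\ge b'_{i,j}\ge x'_{i,j-1}$. Up to any instant, a machine has started at most one more operation than it has finished. At least $i$ operations of stage $j$ have started by time $b'_{i,j}$, so at least $i-c_j$ have finished. Thus $b'_{i,j}\ge x'_{i-c_j,j}$.

For (5), list the operations of stage $j$ by start time. Suppose that two neighbors have starts $b\le\tilde b$ and departures $x>\tilde x$. Exchanging the departures gives durations $\tilde x-b$ and $x-\tilde b$. These lie between the old durations $\tilde x-\tilde b$ and $x-b$ and have the same sum. By convexity the cost does not increase. Finitely many exchanges sort the departures. ■

For identical jobs, with the $i$th finished unit filling the $i$th order, it follows that neither overtaking nor another machine assignment can improve on $P$.

## III. CHARACTERISTICS OF THE OPTIMAL SOLUTION

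### A. Identical Jobs on Parallel Machines

We compare sample paths by a relation that does not refer to the costs of a particular instance.

*Definition 1:* A sample path $X'$ *dominates* $X$ if $x'_{i,M}\le x_{i,M}$ for all $i$ and (5) holds for every stage and every cost function.

Dominance is transitive. For identical jobs, it implies $J(X')\le J(X)$.

*Definition 2:* A sample path is *balanced* if, for every buffer $j$ and every job $i$ that waits in it:

1) $i+p\le N$ and $b_{i+p,j}=E_i$;
2) $i>q$ and $x_{i-q,j+1}=B_i$;
3) $s_{i+p}\le s_i$ and $t_{i-q}\le t_i$.

*Lemma 2:* A sample path $X$ that is not balanced is dominated by a path $X'$ with the following property. At some stage, (5) is strict for every strict cost function that makes its right side finite.

*Proof:* Take a waiting job $i$ that violates Definition 2. For a small $\delta>0$, make the first change below that applies.

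- If 1) fails, add $\delta$ to $x_{i,j}$.
- If 2) fails, subtract $\delta$ from $b_{i,j+1}$.
- If $s_{i+p}>s_i$, add $\delta$ to $x_{i,j}$ and $b_{i+p,j}$.
- If $t_{i-q}>t_i$, subtract $\delta$ from $x_{i-q,j+1}$ and $b_{i,j+1}$.

Since $E_i<B_i$, the result is a schedule with the same machine assignment. No departure from stage $M$ is delayed. The first two changes lengthen one service. The last two move two unequal service times of one stage closer together and preserve their sum.

In each case, no total $\sum_i h(s_{i,l})$ increases. At the affected stage, a finite total decreases if $h$ is strict. Now apply Lemma 1. ■

The next lemma is the central step. We show that an overfull buffer would reproduce itself indefinitely, either forward or backward in time.

*Lemma 3:* A balanced sample path satisfies $Q_j\le K_j$ for all $j<M$.

*Proof:* Fix $j$, and put $d=\gcd(p,q)$ and $K=\max(p,q)-d$. By (3), whenever the indices are in range,

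$$E_i-E_{i-p}\ge s_i,\qquad B_{i+q}-B_i\ge t_i.\tag{6}$$

By balance, every waiting job $i$ satisfies $q<i\le N-p$ and

$$E_{i+p}-E_i=s_{i+p}\le s_i,\qquad B_i-B_{i-q}=t_{i-q}\le t_i.\tag{7}$$

We first construct two walks. If $D\in[0,K]$ is a multiple of $d$, then one of $D-p$, $D+q$, and $D+q-p$ lies in $[0,K]$. Indeed, if the first two do not, then $D\le p-d$ and $D+q\ge K+d\ge p$, so

$$0\le D+q-p\le q-d\le K.$$

Hence there is an infinite walk on integer pairs $(k,l)$ that starts at $(0,0)$, increases $k$, $l$, or both by one at each step, and maintains

$$0\le lq-kp\le K.\tag{8}$$

Since $K$ is symmetric in $p$ and $q$, a second such walk maintains

$$0\le kp-lq\le K.\tag{9}$$

Suppose that $Q_j>K$. Then there are indices $u$ and $v=u+K$ with $E_v<B_u$.

*Case 1)* $s_v/p\le t_u/q$. Follow the first walk, and set $u'=u+lq$ and $v'=v+kp$. By (8), $u'\le v'$. We claim that at every step $v'\le N$ and

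$$s_{v'}\le s_v,\qquad E_{v'}\le E_v+ks_v,\tag{10}$$

$$t_{u'}\ge t_u,\qquad B_{u'}\ge B_u+lt_u.\tag{11}$$

The bounds on $E_{v'}$ and $B_{u'}$ alone imply

$$B_{u'}-E_{v'}\ge B_u-E_v+(lq-kp)\,t_u/q>0,\tag{12}$$

and hence that jobs $u',\dots,v'$ all wait.

The claim holds at $(0,0)$. Assume it at one pair and take the next step. If $k$ increases, apply (7) to the waiting job $v'$. This gives $v'+p\le N$ and preserves (10). Whether or not $k$ increases, the new $u'$ is at most the new $v'$, so it is in range.

If $l$ increases, (6) and $t_{u'}\ge t_u$ give the new bound on $B$. Thus (12) holds at the new pair, and job $u'+q$ waits. Applying (7) to that job gives $t_{u'+q}\ge t_{u'}$, which completes the induction.

The walk is infinite, whereas $u'\le v'\le N$ throughout. This is a contradiction.

*Case 2)* $s_v/p>t_u/q$. Follow the second walk, and set $u'=u-lq$ and $v'=v-kp$. By (9), $u'\le v'$. The claim is now that $u'\ge1$ and

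$$t_{u'}\le t_u,\qquad B_{u'}\ge B_u-lt_u,\tag{13}$$

$$s_{v'}\ge s_v,\qquad E_{v'}\le E_v-ks_v.\tag{14}$$

The bounds on $B_{u'}$ and $E_{v'}$ give

$$B_{u'}-E_{v'}\ge B_u-E_v+(kp-lq)\,s_v/p>0,$$

so jobs $u',\dots,v'$ again wait.

The claim holds initially. If $l$ increases, (7) at $u'$ gives $u'-q\ge1$ and preserves (13). The new $v'$ is at least the new $u'$, so it is in range. If $k$ increases, (6) and $s_{v'}\ge s_v$ give the new bound on $E$. Job $v'-p$ therefore waits, and (7) gives $s_{v'-p}\ge s_{v'}$. Thus $1\le u'\le v'$ along an infinite walk, again a contradiction. ■

*Theorem 1 (Buffer bound):* Let the jobs be identical, and let $K_j$ be given by (2).

i) Every sample path is dominated by one that satisfies $Q_j\le K_j$ for all $j<M$.

ii) If all $\theta_j$ are strict, every optimal sample path satisfies $Q_j\le K_j$ for all $j<M$.

*Proof:* i) The set of sample paths dominating $X$ contains $X$. It is bounded, because all times lie in $[0,x_{N,M}]$. It is closed, because cost functions are lower semicontinuous. Choose a member that minimizes $\sum_{i,j}e^{-s_{i,j}}$. By Lemma 2 and transitivity, this member is balanced, so Lemma 3 applies.

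ii) If an optimal path were not balanced, Lemma 2 would give a path of smaller cost. Apply Lemma 3. ■

When all $c_j=1$, part ii) contains [1, Theorem 2]. Part i) also applies to objectives and constraints that involve several stage totals of the form (5). For example, the dominating path respects any budgets on convex nonincreasing energy and tool-wear costs that the original path respects.

The bound is attained even with simultaneous arrivals and a makespan cost.

*Theorem 2 (Sharpness):* For all positive integers $p$ and $q$, there is a two-stage instance with identical jobs, strict service costs, $c_1=p$, and $c_2=q$ that has optimal sample paths, all of which satisfy

$$Q_1=\max(p,q)-\gcd(p,q).$$

*Proof:* First let $p\le q$, and put $d=\gcd(p,q)$. Take $N=2pq$, all $a_i=0$, and $\Phi=6N^2x_{N,2}$. Let $\theta_j(s)=1/s$ for $s\ge S_j$ and $\theta_j(s)=+\infty$ otherwise, where $S_1=1/(2N)$ and $S_2=q$.

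Consider the path with $s_{i,j}=S_j$, $x_{i,1}=i/(2N)$, and $x_{i,2}=\frac12+q\lceil i/q\rceil$. Its makespan is $N+\frac12$, and its service cost is $2N^2+N/q<3N^2$. The sublevel sets of $J$ are compact, so optimal paths exist. Comparison with this path shows that each has $x_{N,2}<N+1$.

If $p=q$, Theorem 1 finishes the proof. Let $p<q$, and fix an optimal path. For a multiple $i$ of $q$, jobs $i,i+q,\dots,N$ share a machine at stage 2, so $x_{N,2}\ge B_i+N-i+q$. Hence

$$E_i\le B_i<i-q+1\qquad\text{if }q\mid i.\tag{15}$$

Job $mq+1$ has $m$ predecessors on its stage-2 machine, so

$$B_{mq+1}\ge mq.\tag{16}$$

At stage 1, we have $b_{i+p,1}=E_i$ whenever $i+p\le N$, since otherwise job $i+p$ could start earlier. We also have $s_i\le s_{i+p}$, since otherwise $x_{i,1}$ and $b_{i+p,1}$ could both be lowered slightly. Both changes are allowed because all jobs arrive at time zero, and either one, followed by Lemma 1, would reduce the cost. Therefore $E_p,E_{2p},\dots,E_N$ is a convex sequence.

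Choose $m$ with $p\le m<2p$ and $(m+1)q\equiv d\pmod p$. Put

$$u=mq+1,\qquad v=(m+1)q-d.$$

Then $v$ is a multiple of $p$ between $pq$ and $2pq$. The inequality $E_i<i-q+1$ holds at these two endpoints by (15), so it holds at $v$ by convexity. With (16),

$$E_v<mq-d+1\le mq\le B_u.$$

Thus $Q_1\ge v-u+1=q-d$, and Theorem 1 gives equality.

For $p>q$, take the instance just built for $(q,p)$ and exchange its two stages. Given a path of either instance with makespan $T$, define

$$b'_{i,j}=T-x_{N+1-i,\,3-j},\qquad x'_{i,j}=T-b_{N+1-i,\,3-j}.$$

This is a path of the other instance. It has the same service cost, the same $Q_1$, and makespan at most $T$. The two optimal values are therefore equal, and optimal paths map to optimal paths. ■

In these instances, a buffer with fewer than $K_1$ places strictly increases the minimum cost. Indeed, the paths with $Q_1<K_1$ form a closed set containing no optimal path, and $J$ has compact sublevel sets.

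### B. Nonidentical Jobs on Single Machines

We now return to one machine per stage and let the service costs depend on the job.

*Assumption 3:* All $c_j=1$. Each $\theta_{i,j}$ is strict and nonnegative, and has a finite right derivative wherever it is finite.

For a *price* $\lambda>0$, define the response

$$\rho_{i,j}(\lambda)=\arg\min_{s\ge0}\{\theta_{i,j}(s)+\lambda s\}.$$

The minimizer exists and is unique. For a buffer $j$ and prices $\lambda,\mu>0$, write

$$\sigma_i=\rho_{i,j}(\lambda),\qquad\tau_i=\rho_{i,j+1}(\mu).$$

For any sequence $y$, let $y[k,n]=y_k+\dots+y_n$.

*Definition 3:* An *obstruction* at buffer $j$ consists of prices $\lambda,\mu>0$ and indices $1\le k<u\le v<n\le N$ such that

$$\tau[k,u-1]>\sigma[k+1,v],\qquad\tau[u,n-1]<\sigma[v+1,n].\tag{17}$$

Its *order* is $v-u+1$. Let $\kappa_j$ be the largest order of an obstruction, or zero if there is none.

The first inequality says that, at constant prices, stage $j+1$ falls far enough behind for jobs $u,\dots,v$ to accumulate. The second says that it then catches up. The number $\kappa_j$ does not involve the arrival times, $\Phi$, or the other stages.

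*Theorem 3:* Under Assumption 3, every optimal sample path satisfies $Q_j\le\kappa_j$ for all $j<M$.

*Proof:* Every waiting job satisfies conditions 1) and 2) of Definition 2. Otherwise one of its services could be lengthened at lower cost, with no sorting needed. In particular, jobs $1$ and $N$ do not wait.

Suppose that $u\le v$ and $E_v<B_u$. Let $k$ be the last job before $u$ that does not wait, and let $n$ be the first such job after $v$. Jobs $k+1,\dots,n-1$ all wait. Hence stage $j$ serves jobs $k+1,\dots,n$ without gaps, and stage $j+1$ serves jobs $k,\dots,n-1$ without gaps. This gives

$$B_u=B_k+t[k,u-1],\qquad E_v\ge E_k+s[k+1,v],$$

$$B_n\ge B_u+t[u,n-1],\qquad E_n=E_v+s[v+1,n].$$

Since $B_k=E_k$, $B_n=E_n$, and $B_u>E_v$, we obtain

$$t[k,u-1]>s[k+1,v],\qquad t[u,n-1]<s[v+1,n].\tag{18}$$

It remains to replace these service times by responses to one price per stage.

Let $k<l\le v<m\le n$. Add a small $\delta>0$ to $x_{r,j}$ and $b_{r+1,j}$ for $r=l,\dots,m-1$. Each of these jobs $r$ waits, so the change is feasible whenever service $m$ can be shortened. It lengthens service $l$, shortens service $m$, and leaves all other durations unchanged. Optimality gives

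$$-\theta'_{l,j}(s_l+)\le-\theta'_{m,j}(s_m-).$$

Here the right side is taken as $+\infty$ if service $m$ cannot be shortened at finite cost.

Let $\lambda\in(0,\infty)$ be the largest left side over $k<l\le v$. Then $\theta_{l,j}(s)+\lambda s$ is nondecreasing to the right of $s_l$, while $\theta_{m,j}(s)+\lambda s$ is nonincreasing to the left of $s_m$. Therefore

$$\sigma_l\le s_l\quad(k<l\le v),\qquad\sigma_m\ge s_m\quad(v<m\le n).\tag{19}$$

Next let $k\le m<u\le l<n$. Subtract $\delta$ from $x_{r-1,j+1}$ and $b_{r,j+1}$ for $r=m+1,\dots,l$. Again each job $r$ waits. The change shortens service $m$ and lengthens service $l$ at stage $j+1$, and it delays no departure. Thus

$$-\theta'_{l,j+1}(t_l+)\le-\theta'_{m,j+1}(t_m-).$$

Taking $\mu$ to be the largest left side over $u\le l<n$ gives

$$\tau_m\ge t_m\quad(k\le m<u),\qquad\tau_l\le t_l\quad(u\le l<n).\tag{20}$$

Together, (18)–(20) imply (17). Hence $v-u+1\le\kappa_j$. ■

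For two stages, no smaller bound is valid, whatever the given service costs are.

*Theorem 4:* Let $M=2$, let Assumption 3 hold, and suppose that $\kappa_1\ge1$. There are arrival times and a linear $\Phi$ with nonnegative coefficients for which the optimal sample path is unique and has $Q_1=\kappa_1$.

*Proof:* Take an obstruction of order $\kappa_1$, and define

$$F_l=\tau[l,u-1]-\sigma[l+1,v]\quad(l<u),$$

$$G_l=\sigma[v+1,l]-\tau[u,l-1]\quad(l>v).$$

We may take $k$ to be the largest index with $F_k>0$ and $n$ the smallest with $G_n>0$. Put $\eta=\min(F_k,G_n)$.

At stage 1, run jobs $k+1,\dots,n$ without gaps, with durations $\sigma_l$ and with $E_v=0$. At stage 2, run jobs $k,\dots,n-1$ without gaps, with durations $\tau_l$ and with $B_u=\eta$. Give job $k$ a stage-1 service of length $\rho_{k,1}(\mu)$ ending at $B_k$. Give job $n$ a stage-2 service of length $\rho_{n,2}(\lambda)$ starting at $E_n$.

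These times are consistent. The difference $B_l-E_l$ equals $\eta-F_l>0$ for $k<l<u$. It is at least $\eta$ for $u\le l\le v$, and it equals $\eta-G_l>0$ for $v<l<n$. The two remaining machine constraints hold because

$$b_{k+1,1}-x_{k,1}=F_k-\eta\ge0,\qquad b_{n,2}-x_{n-1,2}=G_n-\eta\ge0.$$

Let each job $i\notin[k,n]$ pass through the empty shop on its own, in index order and without waiting, with durations $\rho_{i,1}(1)$ and $\rho_{i,2}(1)$. Set $a_i=b_{k+1,1}$ for $k<i\le n$, and $a_i=b_{i,1}$ otherwise. Translate all times so that $a_1=0$. We now have a sample path with $E_v<B_u$. Choose

$$\Phi=\mu x_{n-1,2}+\lambda x_{n,2}+\sum_{i\notin[k,n]}x_{i,2}.$$

To prove optimality, partition the operations $(i,j)$ into the following chains:

- $(k,1),(k,2),(k+1,2),\dots,(n-1,2)$, with price $\mu$;
- $(k+1,1),\dots,(n,1),(n,2)$, with price $\lambda$;
- $(i,1),(i,2)$ for each $i\notin[k,n]$, with price $1$.

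On any sample path, a chain ends no earlier than the arrival time of its first job plus the sum of its durations. If $\pi_{i,j}$ is the price of the chain containing $(i,j)$, it follows that

$$J\ge\mu a_k+\lambda a_{k+1}+\sum_{i\notin[k,n]}a_i+\sum_{i,j}\min_{s\ge0}\{\theta_{i,j}(s)+\pi_{i,j}s\}.\tag{21}$$

Equality holds exactly when $s_{i,j}=\rho_{i,j}(\pi_{i,j})$ for all operations and every chain runs without gaps from its arrival time. The constructed path is the only one with these properties. It has $Q_1\ge\kappa_1$, and Theorem 3 gives equality. ■

The next three corollaries, all under Assumption 3, make the bound explicit.

*Corollary 1 (No-wait criterion):* We have $\kappa_j=0$ if and only if, for all prices $\lambda,\mu>0$, no positive term precedes a negative term in the sequence

$$\Delta_i=\rho_{i,j+1}(\mu)-\rho_{i+1,j}(\lambda),\qquad i=1,\dots,N-1.$$

This condition excludes waiting in buffer $j$ on every optimal path, for all arrival times and all $\Phi$. If $M=2$, it is also necessary for that conclusion.

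*Proof:* Responses are nonnegative, so (17) implies $\Delta[k,u-1]>0$ and $\Delta[v,n-1]<0$. A positive term therefore precedes a negative one.

Conversely, take such a pair at minimum distance, say $\Delta_k>0>\Delta_{n-1}$. The terms between them vanish, so (17) holds with $u=v=k+1$. The remaining statements follow from Theorems 3 and 4. ■

*Corollary 2 (Jobs of different sizes):* Suppose that $\theta_{i,j}(s)=w_i\theta_j(s/w_i)$, where $w_i>0$ is the size of job $i$. Then $\kappa_j$ is the largest value of $v-u+1$ over indices $k<u\le v<n$ satisfying

$$w[k,u-1]\;w[v+1,n]>w[k+1,v]\;w[u,n-1],\tag{22}$$

or zero if there are none. In particular, $\kappa_j=0$ if and only if the sizes are log-concave:

$$w_i^2\ge w_{i-1}w_{i+1},\qquad 1<i<N.$$

*Proof:* We have $\rho_{i,j}=w_i\rho_j$, where $\rho_j$ is the response of $\theta_j$. Every interior point $s$ of the domain of $\theta_j$ is the response to the price $-\theta_j'(s+)$. Hence the ratio $r=\rho_{j+1}(\mu)/\rho_j(\lambda)$ takes every positive value.

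If either response is zero, (17) fails. Otherwise it reads

$$\frac{w[k+1,v]}{w[k,u-1]}<r<\frac{w[v+1,n]}{w[u,n-1]},$$

and such an $r$ exists exactly when (22) holds. Moreover, $\Delta_i$ has the sign of $r-w_{i+1}/w_i$. By Corollary 1, $\kappa_j=0$ exactly when the ratios $w_{i+1}/w_i$ are nonincreasing. ■

*Corollary 3 (Cyclic product mix):* If $\theta_{i+R,j}=\theta_{i,j}$ for all $j$ and all $i\le N-R$, then $\kappa_j\le R-1$. Equality is possible for every $R$.

*Proof:* Suppose that an obstruction has order at least $R$. Let $T_\sigma$ and $T_\tau$ be the sums of $\sigma$ and $\tau$ over one period. In the first inequality of (17), the left side has $m=u-k$ terms and the right side has at least $m+R-1$. Since $\lfloor(m+R-1)/R\rfloor=\lceil m/R\rceil$,

$$\lceil m/R\rceil T_\tau\ge\tau[k,u-1]>\sigma[k+1,v]\ge\lceil m/R\rceil T_\sigma.$$

In the second inequality, the $\sigma$-sum has $n-v$ terms and the $\tau$-sum has at least $n-v+R-1$. The same estimate gives $T_\sigma>T_\tau$, a contradiction.

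For equality when $R\ge2$, take $N>R$, with $w_i=R$ for $i\equiv1\pmod R$ and $w_i=1$ otherwise. At $(k,u,v,n)=(1,2,R,R+1)$, inequality (22) becomes $R^2>(R-1)^2$. ■

### C. Sharpness in Longer Lines

The instances of Theorems 2 and 4 have two stages, and some completion times carry zero weight. Neither feature is needed if the costs of the additional stages may be chosen.

*Corollary 4:* The two stages of either instance can be placed at any positions $j,j+1$ of an $M$-stage line so that optimal paths exist and all attain the bound in buffer $j$. All service costs can be strict, and $\Phi$ can be a sum of smooth, strictly increasing, strictly convex functions of the individual completion times. The added stages may have any numbers of machines in the case of Theorem 2, and have one each in the case of Theorem 4.

*Proof:* First give the added stages zero service cost, and call the objective $J_0$. These stages can be passed in zero time, so every minimizer of $J_0$ restricts to an optimal two-stage path and attains the bound. The sublevel sets of $J_0$ are compact, since service costs are nonnegative and $x_{N,M}$ has positive weight.

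Let $J_\varepsilon=J_0+\varepsilon\Psi$, where

$$\Psi=\sum_i x_{i,M}^2+\sum_i\sum_{l\notin\{j,j+1\}}e^{-s_{i,l}}.$$

This objective has the required form and has minimizers. Fix a minimizer $X_0$ of $J_0$. Every minimizer $X_\varepsilon$ of $J_\varepsilon$ satisfies

$$J_0(X_\varepsilon)\le J_0(X_0)+\varepsilon\Psi(X_0).$$

As $\varepsilon\to0$, these paths stay bounded and their limit points minimize $J_0$. The paths that fall short of the bound form a closed set containing no minimizer of $J_0$. For small $\varepsilon$, that set therefore contains no $X_\varepsilon$. Theorems 1 and 3 supply the matching upper bounds. ■

Since $K_j=0$ exactly when $c_j=c_{j+1}$, the no-wait property holds for all instances with identical jobs and strict service costs if and only if $c_1=\dots=c_M$.

## IV. NUMERICAL EXAMPLES

*Example 1:* Nine identical jobs arrive at time zero at a two-stage line with $c_1=2$ and $c_2=3$. The service costs are any strict cost functions that are finite exactly for $s\ge1$ and $s\ge9$, respectively. The function $\Phi$ is zero if the deadlines in the last row of Table I are met, and infinite otherwise.

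Each deadline is the earliest possible completion time of its job. This fixes all times at stage 2 and forces $s_1=s_2=s_3=1$. The other stage-1 durations must satisfy

$$s_5+s_7+s_9\le18,\qquad s_4+s_6\le10,\qquad s_4+s_6+s_8\le18.$$

By strict convexity, the first group is optimized at $(6,6,6)$. With $z=s_4+s_6$, the second group costs at least $2\theta_1(z/2)+\theta_1(18-z)$, which decreases on $[2,12]$. Its optimum is therefore $(5,5,8)$. These durations are feasible and give the unique optimal path in Table I.

**TABLE I. OPTIMAL SAMPLE PATH**

| Job | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| Stage 1 start | 0 | 0 | 1 | 1 | 2 | 6 | 8 | 11 | 14 |
| Stage 1 departure | 1 | 1 | 2 | 6 | 8 | 11 | 14 | 19 | 20 |
| Stage 2 start | 1 | 1 | 2 | 10 | 10 | 11 | 19 | 19 | 20 |
| Stage 2 departure (deadline) | 10 | 10 | 11 | 19 | 19 | 20 | 28 | 28 | 29 |

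Jobs 4 and 5 are both in the buffer during $[8,10)$. Thus $Q_1=2=\max(2,3)-\gcd(2,3)$.

*Example 2:* Take two single-machine stages and three jobs of sizes $w=(2,1,2)$, with $\theta_{i,j}(s)=w_i^2/s$. The sizes are not log-concave. The prices $\lambda=\mu=1$ give an obstruction with $(k,u,v,n)=(1,2,2,3)$.

The construction of Theorem 4 yields $a=(0,2,2)$ and $\Phi=x_{2,2}+x_{3,2}$. The service intervals are $[0,2]$, $[2,3]$, $[3,5]$ at stage 1 and $[2,4]$, $[4,5]$, $[5,7]$ at stage 2. The cost is $22$, which equals the lower bound (21). On this unique optimal path, job 2 waits during $[3,4)$.

## V. CONCLUSION

The no-wait theorem of Gokbayrak and Selvi is the zero case of a sharp buffer bound. For identical jobs with convex nonincreasing service costs and a nondecreasing completion-time cost, the worst-case requirement between stages with $p$ and $q$ identical machines is exactly $\max(p,q)-\gcd(p,q)$. For nonidentical jobs under Assumption 3, the requirement is at most $\kappa_j$, with equality in the worst case for two stages.

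Two questions remain open. When $M>2$ and the costs of all stages are prescribed, we have shown only that $\kappa_j$ is an upper bound. We have also not treated nonidentical jobs and parallel machines together, a setting in which Lemma 1 no longer controls the cost.
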